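\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sh}{\mathsf{S}}

\title{Hysteresis and the Design-Based Validity of Time-Series GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes when a conventional time-series confidence interval remains valid if the historical environment is held fixed and only the shocks are redrawn. Suppose that the environment is strictly exogenous and that, under repeated sampling, the moments have a martingale approximation with nonrandom limiting variance. Then conventional intervals are asymptotically design-valid on every sub-period, with probability approaching one over histories, if and only if the average absolute design covariance between the martingale innovations at two dates vanishes. The same condition is equivalent to the design central limit theorem. Neither stationarity nor mixing is needed for these equivalences. In a stationary ergodic economy with an exogenous environment, Hansen's dependence condition implies the criterion. For an estimator known only to be asymptotically normal and uniformly integrable under repeated sampling, the paper finds the exact worst-case one-sided noncoverage, averaged over histories. It exceeds 9\% at the nominal 2.5\% level and is attained with i.i.d.\ observables. The critical value 3.6 restores 95\% average coverage for every such estimator.
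\end{abstract}

\noindent\textbf{Keywords:} Design-based inference; Time-series GMM; HAC standard errors; Quenched central limit theorem; Martingale transport.

\noindent\textbf{JEL codes:} C12, C22, C32.

\section{Introduction}

Consider a researcher who has estimated an impulse response and reported the usual confidence interval. Its textbook justification compares the observed economy with other economies drawn from the same process. A reader may care about the response during the years actually observed, with the other disturbances of those years held fixed. Can that reader use the same interval?

In a cross-section of independent units the answer is yes, and the interval is conservative. \citet{Glinnan} extends this conclusion to time-series GMM. He defines a finite-history estimand by conditioning on an environment $\mathcal E_T$ and shows that the HAC limit is the design variance $\Omega_R$ plus a positive semidefinite term $\Omega_\mu$. The result assumes a central limit theorem under the design distribution, which is verified through uniform conditional mixing.

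That assumption concerns how the economy would have evolved under other shocks and the same disturbances. The law of the observed series does not determine this, because a shock can move a state that governs the response to later disturbances. The researcher's own assumptions therefore leave the reader's question open.

The first contribution of the paper is a necessary and sufficient condition. Assume that the environment is strictly exogenous and that, under repeated sampling, the moments are approximated by martingale differences $d_t$ with nonrandom limiting variance. Define the \emph{hysteresis index}
\begin{equation}\label{eq:index}
\Delta_T:=\frac1{T^2}\sum_{s,t=1}^T\big\|\Cov(d_s,d_t\mid\mathcal E_T)\big\| .
\end{equation}
Theorem~\ref{thm:main} shows that conventional intervals are design-valid on every sub-period exactly when $\Delta_T\to_p0$. No rate is required, and the economy may be nonstationary. The theorem also leaves no intermediate case. Either the design law is asymptotically normal and conventional inference is conservative, or, for any constant, some sub-period has a design variance exceeding that multiple of the conventional variance with nonvanishing probability.

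The second contribution applies the criterion to stationary ergodic economies with an exogenous environment. Under the dependence condition of \citet{Hansen}, imposed only on the sampling law, $\Delta_T$ must vanish. The design central limit theorem and the decomposition into $\Omega_R$ and $\Omega_\mu$ then hold for almost every history (Theorem~\ref{thm:stat}). If the finite-history moments are also locally correctly specified, ordinary two-step GMM has the smallest design variance among all weightings, and the overidentification test is asymptotically exact.

The third contribution determines what can be guaranteed without structural assumptions. For an asymptotically normal, uniformly integrable estimation error and an arbitrary environment, Theorem~\ref{thm:worst} gives the exact worst-case one-sided noncoverage, averaged over histories. The critical value that replaces 1.96 lies between 3 and 3.6. As the significance level tends to zero, it is asymptotically twice the normal value.

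Section~\ref{sec:motivation} gives an example and Section~\ref{sec:literature} discusses earlier work. Section~\ref{sec:main} states the criterion and the stationary result. Section~\ref{sec:gmm} treats GMM, and Section~\ref{sec:worst} treats the unrestricted case. All proofs are in the appendix.

\section{Motivation}\label{sec:motivation}

Let the assignment shocks $W_0,W_1,\ldots$ be independent fair signs. Let $U_1,U_2,\ldots$ be independent standard normal disturbances, independent of the shocks. The design fixes the disturbances and redraws the shocks. Divide $T=KJ$ dates into $K$ spells of length $J$, and let the shock just before a spell set the regime for that spell:
\[
Y_t=\tau_tW_t,\qquad \tau_t=W_{(j-1)J}\,U_t,\qquad (j-1)J<t\le jJ .
\]
The impact response is estimated by $\widehat\beta=T^{-1}\sum_tW_tY_t$. Its finite-history estimand, the design mean of $T^{-1}\sum_t\tau_t$, is zero.

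\begin{lemma}\label{lem:example}
For every $K$, the pairs $(W_t,Y_t)_{1\le t\le T}$ are i.i.d., with $Y_t$ standard normal and independent of $W_t$. The design variance of $\sqrt T\widehat\beta$ is distributed across histories as $\chi^2_K/K$. If $K=1$, the interval $\widehat\beta\pm z_{0.975}/\sqrt T$ has design coverage zero in 5\% of histories. If $K\to\infty$, its design coverage converges to $0.95$ in probability.
\end{lemma}

The observed data have the same law in all these economies, so no diagnostic distinguishes them. Strong dependence under the design is harmless in itself: the moments within a spell have design correlation $\pm1$, and spells may have any length $o(T)$. Failure occurs when a shock fixes the economy's \emph{exposure} to later disturbances over a positive fraction of the sample. This is the meaning of hysteresis here. In the example, $d_t=\tau_t$ and $\Delta_T$ has order $1/K$. The rest of the paper shows that this index decides validity in general.

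\section{Related literature}\label{sec:literature}

The first connection is to design-based econometrics. Conservative variance formulas go back to \citet{Neyman} and are developed by \citet{AIZ}, \citet{AAIW}, and, for GMM, \citet{KMO}. \citet{Yap} studies variance estimation with dependence and heterogeneous means. The estimand, the conditioning convention, and the decomposition $\Omega_R+\Omega_\mu$ used here are those of \citet{Glinnan}, which is the closest paper. Conditional mixing is also assumed in the recent HAC validity theorem of \citet{TwoRoutes}. \citet{BS} allow arbitrary carryover by studying effects defined along the realized shock path, which is a different estimand.

The second connection is to quenched limit theory. \citet{Kifer} and \citet{HS} prove central limit theorems conditional on a random environment under decay conditions on the conditional dynamics. \citet{VW} condition on the past alone under the assumption of \citet{Hannan}. Their limit theorem is the case of Theorem~\ref{thm:stat}(i) with no exogenous process.

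A third connection is to random projections. \citet{DF} show that most projections of a high-dimensional vector are normal when its length concentrates and independent copies are nearly orthogonal. \citet{DZ} prove necessity. Those results correspond to moments that multiply independent Gaussian disturbances by variables unrelated to them. Theorem~\ref{thm:main} allows general nonanticipating interaction between shocks and disturbances. Its sufficiency proof combines the two-copy device of \citet{Hoeffding} with the product expansion of \citet{McLeish}. Its necessity proof starts from a variance bound alone and uses the roughness of martingale paths.

Finally, Theorem~\ref{thm:worst} solves a martingale transport problem with one fixed marginal. Two-point pooling and verification by a dual inequality are established methods in martingale transport and Bayesian persuasion \citep{BJ,KCW}. The explicit solution for noncoverage and its realization by a dynamic experiment appear to be new.

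\section{Setup and main results}\label{sec:main}

\subsection{Estimand and interpretation}

For each $T$, the economy is defined on a standard Borel probability space with sampling law $\P$ and filtration $\F_0\subseteq\cdots\subseteq\F_T$. Every object may depend on $T$. A $\sigma$-field $\mathcal E_T$ describes what the design holds fixed. Write $\P_T$, $\E_T$, $\Var_T$, and $\Cov_T$ for operations conditional on it. For a moment $g_t\in\mathbb R^k$, the finite-history target of an average of $g_t$ is the same average of the mean path $\mu_t:=\E_Tg_t$.

The symbol $o_p(1)$ refers to $\P$, and $A_T\le B_T+o_p(1)$ means $(A_T-B_T)_+\to_p0$. Thus design coverage at least $1-\alpha-o_p(1)$ is a guarantee for all histories outside a set of vanishing probability. Matrix norms are Frobenius norms.

\begin{assumption}\label{ass:exog}
For $0\le t\le T$, if $Z$ is integrable and $\F_t$-measurable, then $\E_TZ$ has an $\F_t$-measurable version.
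\end{assumption}

Assumption~\ref{ass:exog} is strict exogeneity: the future of the environment does not enter the design mean of a current variable. It holds if $\F_t$ is generated by initial conditions, shocks $W_{1:t}$, and disturbances $U_{1:t}$, while $\mathcal E_T$ is generated by the initial conditions and $U_{1:T}$ and is independent of the shocks. Outcomes and states may then be arbitrary nonanticipating functions of both sequences. In particular, state feedback is allowed.

\subsection{Assumptions and asymptotic theory}

An \emph{episode} is a fixed interval $I=(r,r']\subseteq(0,1]$ of length $|I|>0$. Write $\sum_I$ for the sum over dates with $t/T\in I$.

\begin{assumption}\label{ass:mart}
The moment is a sum of square-integrable terms, $g_t=b_t+d_t+\rho_t$, where $b_t$ is $\mathcal E_T$-measurable and, under $\P$:
\begin{enumerate}[label=(\roman*)]
\item $(d_t,\F_t)$ is a martingale difference sequence, and $\|d_t\|^2$ is uniformly integrable over $t$ and $T$;
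\item for every episode, $T^{-1}\sum_Id_td_t^\top\to_p\Omega^+(I)$, a nonrandom matrix;
\item $\max_{n\le T}\E\|\sum_{t\le n}\rho_t\|^2=o(T)$.
\end{enumerate}
\end{assumption}

With $b_t=0$, this is the usual martingale route to a sampling central limit theorem, and $\Omega^+(I)$ is the variance that HAC procedures are built to estimate. For a one-period Euler equation, $d_t$ is the moment itself. More generally it is the Beveridge--Nelson innovation. The term $b_t$ allows arbitrary fixed trends and breaks in the mean path. The sequence $d_t$ need not be a martingale difference sequence under $\P_T$, even after centering, as Section~\ref{sec:motivation} shows.

Define the design error and a candidate for its variance by
\[
X_T(I):=T^{-1/2}\sum\nolimits_I(g_t-\mu_t),\qquad
\Omega_{R,T}(I):=T^{-1}\sum\nolimits_I\Var_T(d_t).
\]
The argument $I$ is omitted for the full sample.

\begin{theorem}\label{thm:main}
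Under Assumptions~\ref{ass:exog} and~\ref{ass:mart}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The index in \eqref{eq:index} satisfies $\Delta_T\to_p0$.
\item For every episode $I$, the bounded-Lipschitz distance between the design law of $X_T(I)$ and $\mathcal N(0,\Omega_{R,T}(I))$ is $o_p(1)$.
\item For every episode $I$, every $\alpha\in(0,1)$, and every $a\in\mathbb R^k$ with $a^\top\Omega^+(I)a>0$,
\[
\P_T\Big(|a^\top X_T(I)|\le z_{1-\alpha/2}\sqrt{a^\top\Omega^+(I)a}\Big)\ge1-\alpha-o_p(1).
\]
\item For every episode $I$ and every $a$, $\Var_T(a^\top X_T(I))\le a^\top\Omega^+(I)a+o_p(1)$.
\item There is a constant $B$ such that $\tr\Var_T(X_T(I))\le B|I|+o_p(1)$ for every episode $I$.
\end{enumerate}
\end{theorem}

Condition (i) is of the kind ordinarily used to prove a law of large numbers. Here it gives a central limit theorem because the environment is itself a draw from $\P$, which makes the design covariances cancel. The variance in (ii) satisfies
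\[
\Omega_{R,T}(I)=\Omega^+(I)-T^{-1}\sum\nolimits_I(\E_Td_t)(\E_Td_t)^\top+o_p(1).
\]
It may depend on the history and need not converge.

The implication from (v) to (i) gives the dichotomy stated in the introduction. Put $\kappa:=\sup_{T,t}\E\|d_t\|^2$, so that $\tr\Omega^+(I)\le\kappa|I|$. If (i) fails, then for every $B$ some episode satisfies
\[
\limsup_T\P\big(\tr\Var_T(X_T(I))>B\tr\Omega^+(I)\big)>0 .
\]
Necessity refers to the family of all episodes. One particular interval can be valid even when (i) fails.

\begin{remark}
Suppose the shocks are independent under the design. Suppose also that $T^{-1}\sum_t\E\|d_t-\tilde d_t\|^2\to0$, where $\tilde d_t$ depends only on $\mathcal E_T$ and the last $J_T=o(T)$ shocks. The design covariances of $\tilde d_t$ vanish beyond lag $J_T$, so Cauchy--Schwarz gives $\E\Delta_T\to0$. Memory may therefore fade arbitrarily slowly.
\end{remark}

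\subsection{Stationary economies and the mean-path decomposition}

Let $Y_t$ now collect the endogenous variables and assignment shocks, and let $U_t$ collect the variables whose paths are held fixed. Neither needs to be observed. Set $\F_t=\sigma(Y_s,U_s:s\le t)$ and $Q_t:=\E[\,\cdot\mid\F_t]-\E[\,\cdot\mid\F_{t-1}]$. Write $\|\cdot\|_2$ for the $L^2(\P)$ norm.

\begin{assumption}\label{ass:stat}
The process $(Y_t,U_t)_{t\in\mathbb Z}$ is stationary and ergodic, and its law does not depend on $T$. In addition:
\begin{enumerate}[label=(\roman*)]
\item $U_{t+1}$ is independent of $\F_t$ given $(U_s)_{s\le t}$, and $\mathcal E_T=\F_0\vee\sigma(U_1,\ldots,U_T)$;
\item $g_t$ is a time-invariant square-integrable function of $(Y_s,U_s)_{s\le t}$, with $\|\E[g_0\mid\F_{-j}]\|_2\to0$ and $\sum_{j\ge0}\|Q_0g_j\|_2<\infty$.
\end{enumerate}
\end{assumption}

Part (i) is Granger noncausality in the sense of \citet{Chamberlain}. The design fixes the exogenous path and the presample history. Part (ii) is the dependence condition of \citet{Hannan} used by \citet{Hansen}, stated for the economy's information set. A local-projection moment is indexed by the last date it uses.

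Define $d_t:=\sum_{j\ge0}Q_tg_{t+j}$ and $\G_s:=\F_s\vee\sigma(U_t:t\in\mathbb Z)$. Let $\Pi$ denote conditional expectation given $\bigcap_s\G_s$, and put
\[
\Omega^+:=\Var(d_0),\qquad\Omega_\mu:=\Var(\Pi d_0),\qquad\Omega_R:=\Var(d_0-\Pi d_0)=\Omega^+-\Omega_\mu .
\]

\begin{theorem}\label{thm:stat}
Assumption~\ref{ass:stat} implies Assumptions~\ref{ass:exog} and~\ref{ass:mart}, with $b_t=0$, and implies $\Delta_T\to_p0$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For almost every history, the design law of $X_T$ converges to $\mathcal N(0,\Omega_R)$, and $\Var_T(X_T)\to\Omega_R$.
\item Let $\tilde\mu_t:=\mu_t-T^{-1}\sum_s\mu_s$. For almost every history and every $\ell\ge0$, the limits
\[
\Gamma_e(\ell):=\lim_T\frac1T\sum_{t=\ell+1}^T\Cov_T(g_t,g_{t-\ell}),\qquad
\Gamma_\mu(\ell):=\lim_T\frac1T\sum_{t=\ell+1}^T\tilde\mu_t\tilde\mu_{t-\ell}^\top
\]
exist. Extended to negative lags by transposition, they are absolutely summable, with sums $\Omega_R$ and $\Omega_\mu$.
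\item Across histories, $T^{-1/2}\sum_t\mu_t\Rightarrow\mathcal N(0,\Omega_\mu)$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) derive, for the moment $g_t$, the central limit and summability conditions imposed in Assumptions 2 and 9 of \citet{Glinnan}. The moment can nevertheless have long memory under the design. For example, take independent standard normal shocks and disturbances and $g_t=U_t\operatorname{sign}(\sum_{j\ge1}j^{-3/4}W_{t-j})$. Assumption~\ref{ass:stat} holds, although at dates far from zero the lag-$\ell$ design covariance has order $\ell^{-1/2}$.

\begin{remark}
Consider a stationary solution of $Y_t=\Psi(Y_{t-1},W_t,U_t)$, where $(W_t,U_t)$ is i.i.d.\ and independent of the past, and let $g_t=g(Y_t)$ after stacking lags and shocks in the state. Assumption~\ref{ass:stat} holds if the chain $Y_t$ is ergodic and $\sum_{j\ge0}\|\E[g(Y_j)\mid Y_0]\|_2<\infty$. Indeed, the summands dominate $\|Q_0g_j\|_2$, and a bounded harmonic function of the joint chain depends only on $Y_t$ and is therefore constant. These two conditions involve only the law of the state. Theorem~\ref{thm:stat} thus covers every structural map $\Psi$ generating that law, including maps under which counterfactual paths never approach each other.
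\end{remark}

\section{GMM inference}\label{sec:gmm}

Let $\bar g_T(\theta):=T^{-1}\sum_tg_t(\theta)$ and $\bar m_T(\theta):=\E_T\bar g_T(\theta)$. The estimator $\widehat\theta$ is a measurable minimizer of $\bar g_T^\top\widehat A\bar g_T$ over a compact set $\Theta\subset\mathbb R^p$. The finite-history estimand $\theta_T^\star$ is an $\mathcal E_T$-measurable minimizer of $\bar m_T^\top A\bar m_T$.

\begin{assumption}\label{ass:gmm}
The maps $g_t(\cdot)$ and a nonrandom map $m(\cdot)$ are continuously differentiable, with
\[
\E\sup_{\theta\in\Theta}\big(\|\bar g_T(\theta)-m(\theta)\|+\|\nabla\bar g_T(\theta)-\nabla m(\theta)\|\big)\to0 .
\]
The unique zero $\theta_0$ of $m$ is interior, $G:=\nabla m(\theta_0)$ has full column rank, $\sqrt T\bar g_T(\theta_0)$ is uniformly integrable, and $\widehat A\to_pA\succ0$.
\end{assumption}

These are conditions on the sampling law. Set $g_t:=g_t(\theta_0)$ and $H:=(G^\top AG)^{-1}G^\top A$. The appendix shows that Assumption~\ref{ass:gmm} alone gives, for any $\mathcal E_T$,
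\begin{equation}\label{eq:linear}
\sqrt T(\widehat\theta-\theta_T^\star)=-HX_T+o_p(1).
\end{equation}

\begin{corollary}\label{cor:wald}
Suppose Assumptions~\ref{ass:exog}, \ref{ass:mart}, and~\ref{ass:gmm} hold.
\begin{enumerate}[label=(\roman*)]
\item Let $v^+:=a^\top H\Omega^+H^\top a>0$ and let $\widehat v\ge0$ satisfy $\widehat v\ge v^+-o_p(1)$. If $\Delta_T\to_p0$, then $a^\top\widehat\theta\pm z_{1-\alpha/2}\sqrt{\widehat v/T}$ covers $a^\top\theta_T^\star$ with design probability at least $1-\alpha-o_p(1)$.
\item Conversely, let $k=p$. Suppose Assumption~\ref{ass:gmm} holds on each episode with the same $\theta_0$, and the sandwich matrix based on $\Omega^+(I)$ is consistently estimated there. If all nondegenerate Wald intervals, on all episodes and at all levels, have the coverage property in (i), then $\Delta_T\to_p0$.
\end{enumerate}
\end{corollary}

Part (i) does not require local correct specification, meaning $\sqrt T\bar m_T(\theta_T^\star)\to0$. That restriction turns out to settle the choice of weights. The design-optimal weight $\Omega_R^{-1}$ is unidentified. \citet{KMO} show that regression adjustment in randomized trials is nonetheless equivalent to using it. In stationary economies the corresponding conclusion is general.

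\begin{corollary}\label{cor:eff}
Suppose Assumptions~\ref{ass:stat} and~\ref{ass:gmm} hold, $k>p$, and $\widehat\Omega\to_p\Omega^+\succ0$. Suppose that $\sqrt T\bar m_T(\theta_T^\star)\to0$ on a set of histories of positive probability. Then the estimands for any two positive definite weights differ by $o_p(T^{-1/2})$. The weight $\widehat\Omega^{-1}$ minimizes the asymptotic design covariance in Loewner order. With that weight, the design law of $T\bar g_T(\widehat\theta)^\top\widehat\Omega^{-1}\bar g_T(\widehat\theta)$ converges in probability to $\chi^2_{k-p}$.
\end{corollary}

\section{Critical values without structural restrictions}\label{sec:worst}

Suppose now that the researcher assumes nothing about $\mathcal E_T$. The case $K=1$ of Lemma~\ref{lem:example} shows that any fixed critical value gives zero coverage in some positive fraction of histories. Coverage averaged over histories can still be controlled.

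Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $c>0$ and $\alpha\in(0,1)$, consider
\begin{equation}\label{eq:ode}
u'(v)=-\frac{c}{\Phi^{-1}(1-v)-\Phi^{-1}(u(v))-c},\qquad u(0)=1-\alpha,
\end{equation}
with the right side read as zero at $v=0$. The appendix shows that there is exactly one $\alpha$ for which $u$ first reaches zero at $v=\alpha$. Call it $\alpha^\star(c)$.

\begin{theorem}\label{thm:worst}
Fix $c>0$ and let $Z\sim\mathcal N(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $S_T\Rightarrow Z$ is uniformly integrable and $\varepsilon_T\to_p0$, then for arbitrary $\sigma$-fields $\mathcal E_T$,
\[
\limsup_T\P(S_T-\E_TS_T+\varepsilon_T\ge c)\le\alpha^\star(c).
\]
\item There are random nonanticipating outcome maps $Y_t(w_{1:t})$, depending on $T$ and $c$ and independent of i.i.d.\ fair-sign shocks, with the following properties. The observed data have the law in Lemma~\ref{lem:example}. When $\mathcal E_T$ fixes the outcome maps, $\widehat\beta=T^{-1}\sum_tW_tY_t$ satisfies
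\[
\P\big(\sqrt T(\widehat\beta-\E_T\widehat\beta)>c\big)\to\alpha^\star(c).
\]
\item For all $\delta>c$ and $\lambda\in\mathbb R$,
\[
\int_0^\delta\min\Big\{\varphi(y),\frac{\delta-c}{c}\varphi(y-\delta)\Big\}dy\le\alpha^\star(c)\le1-\Phi(\lambda)+\frac{\E(Z+\lambda-c)_+}{c}.
\]
In particular, $\log\alpha^\star(c)\sim-c^2/8$ as $c\to\infty$.
\end{enumerate}
\end{theorem}

By \eqref{eq:linear}, part (i) applies to asymptotically normal GMM estimators with consistent conventional standard errors. The lower bound with $\delta=3$ gives $\alpha^\star(1.96)>0.09$. With $\delta=3.7$ it gives $\alpha^\star(3)>0.029$. The upper bound with $\lambda=2.3$ gives $\alpha^\star(3.6)<0.024$. Applying part (i) to both tails shows that 3.6 conventional standard errors give at least 95\% asymptotic average coverage, whatever is held fixed. The theorem is exact for each tail separately. It does not give the smallest critical value that controls only the sum of the two tails.

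The design variance is at most the sampling variance on average, by the law of total variance. Part (ii) shows that this comparison does not deliver even average coverage, and that i.i.d.\ observables do not repair it.

\section{Conclusion}

With an exogenous environment and a standard martingale approximation, conventional intervals are design-valid across episodes exactly when the hysteresis index vanishes. Stationarity and ergodicity of the underlying economy, together with Hansen's condition, guarantee this. The observed law alone cannot, and Theorem~\ref{thm:worst} gives the one-sided critical values that remain available for average coverage. Open questions include the exact two-sided bound and the worst case within the class defined by Assumptions~\ref{ass:exog} and~\ref{ass:mart}.

\appendix
\section{Proofs}

\subsection{Preliminary results}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
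Given all shocks, $Y_t$ is $U_t$ multiplied by a fixed sign, which gives the observed law. Let $\zeta_j$ be the sum of the disturbances in spell $j$, divided by $\sqrt J$. The $\zeta_j$ are independent standard normals fixed by the design, and $\sqrt T\widehat\beta=K^{-1/2}\sum_jW_{(j-1)J}\zeta_j$. Its design variance is $K^{-1}\sum_j\zeta_j^2$. For $K=1$, its absolute value is $|\zeta_1|$. For $K\to\infty$, the variance tends to one and $\max_j\zeta_j^2/K\to_p0$, so Lindeberg's theorem applies conditionally.
\end{proof}

Let $\widetilde\P$ be the law of two copies of the economy that are conditionally independent given the same environment: $\widetilde\P(A\times A')=\E[\P_T(A)\P_T(A')]$. Primes denote the second copy. Each copy has law $\P$, and an $\mathcal E_T$-measurable variable takes the same value in both almost surely.

\begin{lemma}\label{lem:commute}
Under Assumption~\ref{ass:exog}, let $(x_t,\F_t)$ be integrable martingale differences. Then $(\E_Tx_t,\F_t)$ are martingale differences. Under $\widetilde\P$, both $x_t$ and $x_t'$ are martingale differences for $\F_t\otimes\F_t$.
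\end{lemma}

\begin{proof}
Adaptedness follows from Assumption~\ref{ass:exog}. Let $\xi,\eta$ be bounded and $\F_{t-1}$-measurable. Then $\E_T\eta$ is also bounded and $\F_{t-1}$-measurable. Hence $\E[\eta\,\E_Tx_t]=\E[x_t\E_T\eta]=0$ and $\widetilde\E[x_t\xi\eta']=\E[x_t\xi\,\E_T\eta]=0$. A monotone class argument and symmetry finish the proof.
\end{proof}

\begin{lemma}\label{lem:ui}
Let $(x_t)_{t\le T}$ be a martingale difference array with uniformly integrable squares. Then $T^{-1}\E\max_tx_t^2\to0$, and $T^{-1}(\sum_Ix_t)^2$ is uniformly integrable for each episode.
\end{lemma}

\begin{proof}
The first claim follows from $\max_tx_t^2\le B^2+\sum_tx_t^2\1\{|x_t|>B\}$. For the second, split $x_t$ at level $B$ and center both parts given the past. The normalized sum of the bounded parts has bounded fourth moment by Burkholder's inequality. The other normalized sum has second moment at most $\sup_{T,t}\E[x_t^2\1\{|x_t|>B\}]$, which tends to zero as $B\to\infty$.
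\end{proof}

\begin{lemma}\label{lem:mcleish}
Let $(y_t)_{t\le T}$ be a real martingale difference array with $\E\max_ty_t^2\to0$. Let $s_T\in[0,C]$ be any random variables with $\sum_ty_t^2-s_T\to_p0$. Then $\E\exp(\mathrm i\sum_ty_t+s_T/2)\to1$.
\end{lemma}

\begin{proof}
Following \citet{McLeish}, set $\tilde y_t:=y_t\1\{\sum_{s<t}y_s^2\le C+1\}$ and $\pi_T:=\prod_t(1+\mathrm i\tilde y_t)$. Then $\E\pi_T=1$ and $|\pi_T|^2\le e^{C+1}(1+\max_ty_t^2)$. With probability approaching one, $\tilde y_t=y_t$ for all $t$. Since $e^{\mathrm iy}=(1+\mathrm iy)\exp(-y^2/2+O(|y|^3))$ near zero and $\sum_t|y_t|^3\to_p0$,
\[
\exp\Big(\mathrm i\sum_ty_t+s_T/2\Big)-\pi_T\to_p0 .
\]
Both terms are bounded in $L^2$, so the difference of their expectations tends to zero.
\end{proof}

The next lemma drives the necessity argument.

\begin{lemma}\label{lem:holder}
Let $(n_t)_{t\le T}$ be a real martingale difference array with uniformly integrable squares. If $T^{-1}(\sum_In_t)^2\le B|I|+o_p(1)$ for every episode, then $T^{-1}\sum_t\E n_t^2\to0$.
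\end{lemma}

\begin{proof}
Put $N_T(r):=T^{-1/2}\sum_{t\le rT}n_t$. Every subsequence has a further subsequence along which $(N_T(r))_{r\in\mathbb Q\cap[0,1]}$ converges in law, say to $N$. By uniform integrability, $N$ is a martingale in its own filtration. Almost surely,
\begin{equation}\label{eq:holder}
(N(r')-N(r))^2\le B|r'-r|
\end{equation}
for all rational $r,r'$. Thus $N$ extends to a bounded continuous martingale on $[0,1]$ satisfying \eqref{eq:holder}. Its quadratic variation $A(r)$ is a limit of sums of squared increments, so $A$ is $B$-Lipschitz.

By the Dambis--Dubins--Schwarz theorem \citep[Chapter V]{RY}, $N(r)=\beta(A(r))$ for a Brownian motion $\beta$ on an extension of the space. By the law of the iterated logarithm and Fubini's theorem, almost surely
\[
\limsup_{h\downarrow0}|\beta(s+h)-\beta(s)|/\sqrt h=\infty\quad\text{for Lebesgue-almost every }s.
\]
Suppose $A(1)>0$. The map $A$ sends the measure $dA$ to Lebesgue measure on $[0,A(1)]$, and $A'(r)$ exists and is positive for $dA$-almost every $r$. Hence some $r<1$ has $A'(r)>0$ and has the displayed property at $s=A(r)$. As $A$ is continuous, $\limsup_{h\downarrow0}|N(r+h)-N(r)|/\sqrt h=\infty$, contradicting \eqref{eq:holder}.

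Therefore $N\equiv0$ and $N_T(1)\to_p0$. Lemma~\ref{lem:ui} gives $T^{-1}\sum_t\E n_t^2=\E N_T(1)^2\to0$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $e_t:=d_t-\E_Td_t$, $c_{st}:=\E_T[e_se_t^\top]$, and $\sigma_t^2:=\E_T\|e_t\|^2$. By Lemma~\ref{lem:commute}, the $e_t$ are martingale differences under $\P$. The families $\|e_t\|^2$ and $\sigma_t^2$ are uniformly integrable, $\E\sigma_t^2\le\kappa$, and $\|c_{st}\|\le\sigma_s\sigma_t$. The term $b_t$ cancels from $X_T(I)$, and $\E_T$ is an $L^2$ contraction. Hence
\begin{equation}\label{eq:approx}
\E\Big\|X_T(I)-T^{-1/2}\sum\nolimits_Ie_t\Big\|^2\to0 .
\end{equation}

\emph{(i) implies (ii).} For each $B$,
\[
\Lambda_T^2:=\frac1{T^2}\sum_{s,t}\|c_{st}\|^2\le B^2\Delta_T+2\Big(\frac1T\sum_s\sigma_s^2\1\{\sigma_s>B\}\Big)\Big(\frac1T\sum_t\sigma_t^2\Big),
\]
so $\Lambda_T\to_p0$. Fix $a$ and $I$, and let sums run over $I$. Put $\delta_t:=T^{-1/2}a^\top d_t$, $\nu_t:=\E_T\delta_t$, and $x_t:=\delta_t-\nu_t$. By Assumption~\ref{ass:mart}, $\sum\delta_t^2\to v^+:=a^\top\Omega^+(I)a$ in $L^1$. Therefore, whether or not (i) holds,
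\begin{equation}\label{eq:vT}
v_T:=a^\top\Omega_{R,T}(I)a=\E_T\sum\delta_t^2-\sum\nu_t^2=v^+-\sum\nu_t^2+o_p(1).
\end{equation}
The design covariance matrix $C$ of $(x_t)$ has $\|C\|\le\|a\|^2\Lambda_T$. Given $\mathcal E_T$, the second moment of $\sum\nu_tx_t$ is at most $\|C\|\sum\nu_t^2$, and that of $\sum x_tx_t'$ equals $\|C\|^2$. Both sums are thus $o_p(1)$. It follows that
\[
\sum x_t^2=\sum\delta_t^2-\sum\nu_t^2-2\sum\nu_tx_t=v_T+o_p(1),\qquad\sum(x_t-x_t')^2=2v_T+o_p(1).
\]
Let $s_T:=\min\{v_T,v^++1\}$, which equals $v_T$ with probability approaching one. Set $\phi_T:=e^{s_T/2}\E_T\exp(\mathrm i\sum x_t)$. By Lemmas~\ref{lem:commute} and~\ref{lem:ui}, Lemma~\ref{lem:mcleish} applies to $x_t$ under $\P$ and to $x_t-x_t'$ under $\widetilde\P$. It gives
\[
\E\phi_T\to1,\qquad\E|\phi_T|^2=\widetilde\E\exp\Big(\mathrm i\sum(x_t-x_t')+s_T\Big)\to1 .
\]
Thus $\phi_T\to1$ in $L^2$. With \eqref{eq:approx}, this shows for each $a$ that
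\[
\big|\E_Te^{\mathrm ia^\top X_T(I)}-e^{-a^\top\Omega_{R,T}(I)a/2}\big|\to_p0 .
\]
The integral of this bounded difference against a standard Gaussian measure in $a$ is then $o_p(1)$. Every subsequence has a further one along which, almost surely, the integral vanishes and $\Omega_{R,T}(I)$ is bounded. Fix such a history. Along further subsequences, $\Omega_{R,T}(I)$ converges and the characteristic functions converge for almost every $a$ to that of the corresponding normal law. This implies weak convergence and proves (ii).

\emph{(ii) implies (iii).} By \eqref{eq:vT}, $v_T\le v^++o_p(1)$. Every $\mathcal N(0,v)$ with $0\le v\le v^+$ gives probability at least $1-\alpha$ to the open interval with endpoints $\pm z_{1-\alpha/2}\sqrt{v^+}$. Apply the portmanteau theorem along subsequences as above.

\emph{(iii) implies (iv).} Let $\xi_T:=a^\top X_T(I)$. If $v^+=0$, then $\E\xi_T^2\to0$. Otherwise (iii) gives $\P_T(\xi_T^2>s)\le\P(v^+Z^2>s)+o_p(1)$ for each $s>0$, where $Z\sim\mathcal N(0,1)$. Integrating over $s\in(0,B)$ and using bounded convergence yields $\E_T\min\{\xi_T^2,B\}\le v^++o_p(1)$. By Lemma~\ref{lem:ui} and \eqref{eq:approx}, $\sup_T\E(\xi_T^2-B)_+\to0$ as $B\to\infty$.

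\emph{(iv) implies (v).} Sum over coordinate vectors and take $B=\kappa$.

\emph{(v) implies (i).} Fix $r\in(0,1)$. Let $\zeta=\zeta_T$ be any sequence of real $\F_{\lfloor rT\rfloor}$-measurable variables with $\E_T\zeta^2\le1$. For a coordinate $i$, define
\[
n_t:=\E_T[\zeta e_{t,i}]\,\1\{t>rT\}.
\]
For $t>rT$, the products $\zeta e_{t,i}$ are integrable martingale differences. By Lemma~\ref{lem:commute}, so are the $n_t$. Conditional Cauchy--Schwarz gives $n_t^2\le\sigma_t^2$ and, using (v) and \eqref{eq:approx},
\[
\frac1T\Big(\sum\nolimits_In_t\Big)^2\le\frac1T\E_T\Big\|\sum\nolimits_{I\cap(r,1]}e_t\Big\|^2\le B|I|+o_p(1).
\]
Lemma~\ref{lem:holder} applies. Since the sequence $\zeta_T$ was arbitrary,
\[
\epsilon_T(r):=\sup_\zeta\frac1T\sum_{t>rT}\E\big\|\E_T[\zeta e_t]\big\|^2\to0 .
\]
For $s\le rT$, Assumption~\ref{ass:exog} makes $\sigma_s$ measurable with respect to $\F_s$. Thus $\zeta=e_{s,i}/\sigma_s$, with $0/0:=0$, is admissible. Summing over $i$ and applying Cauchy--Schwarz gives
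\[
\frac1T\sum_{t>rT}\E\|c_{st}\|\le\sqrt{\kappa k\,\epsilon_T(r)}\qquad\text{for all }s\le rT .
\]
Divide $(0,1]$ into $K$ equal episodes. A pair of dates in different episodes is separated by some $r=j/K$. Pairs in the same episode form a fraction at most $1/K+1/T$ of all pairs, and each has $\E\|c_{st}\|\le\kappa$. Hence
\[
\E\Delta_T\le2\sum_{j=1}^{K-1}\sqrt{\kappa k\,\epsilon_T(j/K)}+\kappa\Big(\frac1K+\frac1T\Big).
\]
Let $T\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Work on the sequence space with shift $\sh$. Two standard facts are used. First, for integrable $\G_0$-measurable $h$,
\begin{equation}\label{eq:hopf}
\frac1n\sum_{s=1}^n\E[h\circ\sh^s\mid\G_0]\to\E h\quad\text{almost surely.}
\end{equation}
This is Hopf's ergodic theorem \citep[Section 1.7]{Krengel} for the Markov operator $h\mapsto\E[h\circ\sh\mid\G_0]$, with the limit identified by the $L^1$ ergodic theorem. Second, stationary ergodic square-integrable martingale differences for $(\G_s)$ satisfy the central limit theorem conditionally on $\G_0$, almost surely \citep[p.~520]{DL}.

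\emph{Step 1: commuting projections.} Iterating Assumption~\ref{ass:stat}(i) shows that $(U_s)_{s>t}$ is independent of $\F_t$ given $(U_s)_{s\le t}$. Hence, for $s\le t$ and integrable $\F_t$-measurable $Z$,
\[
\E[Z\mid\G_s]=\E[Z\mid\F_s\vee\sigma(U_{s+1},\ldots,U_t)].
\]
In particular, $\E_T=\E[\,\cdot\mid\G_0]$ on $\F_T$-measurable variables, and Assumption~\ref{ass:exog} holds. Also, $\E[\,\cdot\mid\G_s]$ leaves $L^2(\F_t)$ invariant; for $s>t$ this is trivial. Being self-adjoint, it commutes with $\E[\,\cdot\mid\F_t]$. Thus $\Pi$ and $P_s:=\E[\,\cdot\mid\G_s]-\E[\,\cdot\mid\G_{s-1}]$ commute with every $Q_t$.

\emph{Step 2: the sampling approximation.} Let $a_j:=\|Q_0g_j\|_2$. Since $g_t=\sum_{j\ge0}Q_{t-j}g_t$,
\[
\sum_{t=1}^n(g_t-d_t)=\sum_{j\ge0}\sum_{t=1}^n(Q_{t-j}g_t-Q_tg_{t+j}).
\]
The inner sum reduces to $2\min\{j,n\}$ orthogonal terms of norm $a_j$. The total has norm at most $\sum_ja_j\sqrt{2\min\{j,n\}}=o(\sqrt n)$. With the ergodic theorem, this verifies Assumption~\ref{ass:mart}, with $\Omega^+(I)=|I|\Omega^+$.

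\emph{Step 3: a martingale under the design.} Define
\[
F_n:=P_0\sum_{t=0}^ng_t=\sum_{j\ge0}F_n^j,\qquad F_n^j:=\sum_{t=0}^nQ_{t-j}P_0g_t .
\]
For each $j$, $(F_n^j,\F_{n-j})_{n\ge0}$ is a martingale. By Step 1, stationarity, and Bessel's inequality,
\[
\E\|F_n^j\|^2=\sum_{t=0}^n\|P_{-t}Q_{-j}g_0\|_2^2\le a_j^2 .
\]
Doob's inequality gives $\sum_j\|\sup_n\|F_n^j\|\|_2\le2\sum_ja_j<\infty$. Hence $F_n$ converges almost surely and in $L^2$ to some $D$, and $h_J:=\sup_{n\ge J}\|F_n-D\|^2$ is integrable with $\E h_J\to0$. The limit $D$ is $\G_0$-measurable and $\E[D\mid\G_{-1}]=0$.

For $s\ge0$, $Q_sD=\lim_nP_0\sum_{t=s}^nQ_sg_t=P_0d_s$. Since $\E[D\mid\F_{-1}]=0$, it follows that
\[
\Var(D)=\sum_{s\ge0}\Var(P_0d_s)=\sum_{s\ge0}\Var(P_{-s}d_0)=\Var(d_0-\Pi d_0)=\Omega_R .
\]

\emph{Step 4: part (i).} Since $g_t-\mu_t=\sum_{s=1}^tP_sg_t$,
\[
\sum_{t=1}^n(g_t-\mu_t)=\sum_{s=1}^nD\circ\sh^s+R_n,\qquad R_n:=\sum_{s=1}^n(F_{n-s}-D)\circ\sh^s .
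\]
The summands of $R_n$ are martingale differences for $(\G_s)$. For $n>J$ this gives
\[
\E[\|R_n\|^2\mid\G_0]\le\sum_{s=1}^n\E[h_J\circ\sh^s\mid\G_0]+\sum_{s=n-J+1}^n\E[h_0\circ\sh^s\mid\G_0].
\]
By \eqref{eq:hopf}, the right side divided by $n$ tends to $\E h_J$. Hence $\E[\|R_n\|^2\mid\G_0]=o(n)$ almost surely. The conditional martingale central limit theorem now gives the limit law in (i). Applying \eqref{eq:hopf} to $DD^\top$ gives $\Var_T(X_T(I))\to|I|\Omega_R$ almost surely for every episode. This proves the variance claim and condition (v) of Theorem~\ref{thm:main}, so $\Delta_T\to_p0$.

\emph{Step 5: parts (ii) and (iii).} Put $w_J:=\sup_{j\ge J}\|\E[g_0\mid\G_{-j}]-\Pi g_0\|^2$. Reverse martingale convergence and Doob's inequality give $\E w_J\to0$. For $t\ge J$, $\|\mu_t-\Pi g_t\|^2\le w_J\circ\sh^t$. Thus $T^{-1}\sum_t\|\mu_t-\Pi g_t\|^2\to0$ almost surely. The sequence $\Pi g_t$ is stationary, ergodic, and centered, so
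\[
\Gamma_\mu(\ell)=\Cov(\Pi g_\ell,\Pi g_0),\qquad\Gamma_e(\ell)=\Cov(g_\ell,g_0)-\Gamma_\mu(\ell),
\]
where the second identity uses \eqref{eq:hopf}. By Step 1, $\|Q_0\Pi g_j\|_2\le a_j$. Expanding in the projections $Q_t$ bounds each of the two covariances by $\sum_ja_ja_{j+\ell}$, which is summable in $\ell$. Their sums over all lags are $\Var(\sum_jQ_0\Pi g_j)=\Omega_\mu$ and $\Var(\sum_jQ_0g_j)=\Omega^+$. This proves (ii).

By Step 2, $\|\sum_{t\le T}(\mu_t-\E[d_t\mid\G_0])\|_2=o(\sqrt T)$. The variables $\E[d_t\mid\G_0]-\Pi d_t$ lie in the ranges of the $Q_t$ and are therefore orthogonal. Their norms equal $\|\E[d_0\mid\G_{-t}]-\Pi d_0\|_2\to0$. Hence $T^{-1/2}\sum_t\mu_t=T^{-1/2}\sum_t\Pi d_t+o_p(1)$. The central limit theorem for the stationary ergodic martingale differences $\Pi d_t$ gives (iii).
\end{proof}

\subsection{GMM proofs}

\begin{proof}[Proof of \eqref{eq:linear} and Corollary~\ref{cor:wald}]
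The integrable suprema in Assumption~\ref{ass:gmm} permit differentiation under $\E_T$. By Jensen's inequality, $\bar m_T$ inherits the uniform convergence of $\bar g_T$, as does its derivative near $\theta_0$. Since $\theta_0$ is the unique zero of $m$ on a compact set, both $\widehat\theta$ and $\theta_T^\star$ converge to it in probability. Both $\sqrt T\bar g_T(\theta_0)$ and $\sqrt T\bar m_T(\theta_0)$ are bounded in $L^1$. Expanding the moments around $\theta_0$ in the two first-order conditions gives
\begin{equation}\label{eq:two}
\sqrt T(\widehat\theta-\theta_0)=-H\sqrt T\bar g_T(\theta_0)+o_p(1),\qquad\sqrt T(\theta_T^\star-\theta_0)=-H\sqrt T\bar m_T(\theta_0)+o_p(1).
\end{equation}
Subtraction gives \eqref{eq:linear}.

If $\varepsilon_T\to_p0$, then $\P_T(|\varepsilon_T|>\epsilon)\to_p0$ by Markov's inequality. A coverage statement that holds at all levels is therefore unaffected by $o_p(1)$ changes in the statistic or its standard error. Part (i) follows from Theorem~\ref{thm:main}(iii), applied to $H^\top a$. In part (ii), the estimation error on episode $I$, multiplied by $\sqrt T$, is $-|I|^{-1}G_I^{-1}X_T(I)+o_p(1)$, where $G_I$ is that episode's Jacobian. Since $G_I$ is invertible, the assumed coverage is condition (iii) of Theorem~\ref{thm:main}.
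\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Let $M:=I_k-GH$. By \eqref{eq:two} and Theorem~\ref{thm:stat}(iii),
\[
\sqrt T\bar m_T(\theta_T^\star)=M\sqrt T\bar m_T(\theta_0)+o_p(1)\Rightarrow\mathcal N(0,M\Omega_\mu M^\top).
\]
The hypothesis and the portmanteau theorem give this limit an atom at zero. Hence $M\Omega_\mu^{1/2}=0$, so $\Omega_\mu=G\Xi G^\top$ with $\Xi:=H\Omega_\mu H^\top$.

The matrix $\widetilde H$ associated with any other weight satisfies $\widetilde HG=I_p$. Thus $(\widetilde H-H)\Omega_\mu=0$, and \eqref{eq:two} shows that the estimands agree to first order. By \eqref{eq:linear} and Theorem~\ref{thm:stat}(i), the asymptotic design covariance is
\[
\widetilde H\Omega_R\widetilde H^\top=\widetilde H\Omega^+\widetilde H^\top-\Xi .
\]
Since $\Xi$ does not depend on $\widetilde H$, the Gauss--Markov inequality shows that the weight $(\Omega^+)^{-1}$ is optimal.

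For that weight, put $\widetilde M:=I_k-G\widetilde H$. Since $\widetilde MG=0$, also $\widetilde M\Omega_\mu=0$. Hence $\sqrt T\bar g_T(\widehat\theta)=\widetilde MX_T+o_p(1)$, with limiting design covariance $\widetilde M\Omega^+\widetilde M^\top$. Multiplied on both sides by $(\Omega^+)^{-1/2}$, this matrix is an orthogonal projection of rank $k-p$.
\end{proof}

\subsection{Critical-value proofs}

\begin{lemma}\label{lem:ode}
The number $\alpha^\star(c)$ exists and is unique. With $z_0:=\Phi^{-1}(1-\alpha^\star(c))$, there is a continuously differentiable increasing bijection $y:(-\infty,z_0)\to(z_0,\infty)$ with $y(x)>x+c$ and
\begin{equation}\label{eq:match}
c\,\varphi(y(x))\,y'(x)=(y(x)-x-c)\,\varphi(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=\Phi^{-1}(u)$, $y=\Phi^{-1}(1-v)$, and $\gamma=y-x-c$. On the part of $[0,1)\times(0,1)$ where $\gamma>0$, the right side of \eqref{eq:ode} is continuous and locally Lipschitz in $u$. Each initial value $u_0\in(0,1)$ thus has a unique decreasing solution on a maximal interval $[0,V(u_0))$. Along it,
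\[
\gamma'=-\frac1{\varphi(y)}+\frac c{\gamma\varphi(x)},
\]
which is positive when $\gamma<c\varphi(y)/\varphi(0)$. If $V(u_0)<1$, then $\gamma$ stays away from zero, so the solution can end only by $u\to0$. If $V(u_0)=1$, then $x<y-c\to-\infty$, so again $u\to0$.

Solutions do not cross, so $V$ is nondecreasing. The right side of \eqref{eq:ode} decreases in $u$, so two solutions that start $\epsilon$ apart stay at most $\epsilon$ apart. Using $dv=-\gamma\,du/c$ after the lower one has ended gives
\[
0\le V(u_0+\epsilon)-V(u_0)\le\frac1c\int_0^\epsilon\big(\Phi^{-1}(1-V(u_0))-\Phi^{-1}(w)\big)_+dw .
\]
As $V$ is positive and monotone, this proves continuity. Similarly, $V(u_0)\le\frac12+c^{-1}\int_0^{u_0}|\Phi^{-1}(w)|dw$. Hence $V(u_0)+u_0-1$ is continuous and strictly increasing, negative near $u_0=0$, and positive near $u_0=1$. Its unique zero defines $\alpha^\star=1-u_0$.

As $v$ runs from $0$ to $\alpha^\star$ along that solution, $x$ falls from $z_0$ to $-\infty$ and $y$ falls from $\infty$ to $z_0$. Changing variables in \eqref{eq:ode} gives \eqref{eq:match}.
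\end{proof}

\begin{lemma}\label{lem:transport}
The maximum of $\P(Z-M\ge c)$ over pairs with $Z\sim\mathcal N(0,1)$ and $\E[Z\mid M]=M$ is $\alpha^\star(c)$.
\end{lemma}

\begin{proof}
Define a signal by $\xi:=Z$ if $Z<z_0$ and $\xi:=y^{-1}(Z)$ if $Z>z_0$. By \eqref{eq:match}, given $\xi=x$, the values $x$ and $y(x)$ have odds $c:(y(x)-x-c)$. Their mean is $q(x):=y(x)-c$. Thus $M^\star:=\E[Z\mid\xi]$ satisfies $Z-M^\star=c$ on $\{Z>z_0\}$ and $Z<M^\star$ otherwise. This attains $\alpha^\star(c)$.

For the upper bound, define for $x<z_0$
\[
f(x):=\exp\int_x^{z_0}\frac{ds}{q(s)-s},\qquad h(q(x)):=-f'(x)=\frac{f(x)}{q(x)-x}.
\]
The derivative of $\log h(q(x))$ is $-q'(x)/(q(x)-x)<0$. Hence $f$ is convex, and $h$ is positive and decreasing on $(z_0-c,\infty)$. That derivative is integrable at $-\infty$, because $q$ is bounded below and $q(x)-x\to\infty$. So $h$ has a finite limit $h_0$ at $z_0-c$. Extend both functions by
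\[
h(q):=h_0\quad(q\le z_0-c),\qquad f(z):=\Lambda-c\,h(z-c)\quad(z\ge z_0),\qquad\Lambda:=1+ch_0 .
\]
Then $f(z)\ge f(z_0)=1$ and $f(z)\ge\Lambda-ch(z-c)$ for all $z$. The key inequality is
\begin{equation}\label{eq:dual}
f(z)+h(q)(z-q)\ge\Lambda\,\1\{z-q\ge c\}\qquad\text{for all }z,q\in\mathbb R .
\end{equation}
If $z-q\ge c$, then $h(q)(z-q)\ge ch(z-c)$, and \eqref{eq:dual} follows. It remains to show $f(z)\ge h(q)(q-z)$. The tangent to $f$ at $x<z_0$ is $z\mapsto h(q(x))(q(x)-z)$. Convexity therefore gives the claim for $z\le z_0$ and $q>z_0-c$. Taking a limit and then lowering $q$ extends it to $q\le z_0-c$. For $z>z_0$, use $f(z)\ge f(z_0)\ge h(q)(q-z_0)\ge h(q)(q-z)$.

The function $h$ is bounded and $f$ grows at most linearly. For any admissible pair, $\E[h(M)(Z-M)]=0$, so \eqref{eq:dual} gives $\Lambda\P(Z-M\ge c)\le\E f(Z)$. Equality holds in \eqref{eq:dual} at $(x,q(x))$ and at $(y(x),q(x))$, hence almost surely at $(Z,M^\star)$. Therefore $\E f(Z)=\Lambda\alpha^\star(c)$.
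\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(i) The pairs $(S_T,\E_TS_T)$ are uniformly integrable. For bounded continuous $\psi$, $\E[\psi(\E_TS_T)(S_T-\E_TS_T)]=0$. Every subsequential weak limit $(Z,M)$ therefore has $\E[Z\mid M]=M$. Apply Lemma~\ref{lem:transport} and the portmanteau theorem for closed sets.

(ii) Fix $\epsilon\in(0,1)$. Modify the signal in Lemma~\ref{lem:transport} so that, when $Z>z_0$, it equals $Z$ with independent probability $\epsilon$. Given $\xi=x<z_0$, the mean of $Z$ is now strictly below $q(x)$. Hence $\P(Z-\E[Z\mid\xi]>c)=(1-\epsilon)\alpha^\star(c)$.

Let $L:=\lfloor\sqrt T\rfloor$ and $n:=T-L$. Draw $\xi$. For each $\omega\in\{-1,1\}^L$, draw $Z^\omega$ conditionally independently from the law of $Z$ given $\xi$. Independently draw standard normals $\eta_1,\ldots,\eta_T$, and put $\bar\eta:=n^{-1}\sum_{t>L}\eta_t$. Define
\[
Y_t(w_{1:t}):=\begin{cases}w_t\eta_t,&t\le L,\\ w_t\big(\eta_t-\bar\eta+n^{-1/2}Z^{w_{1:L}}\big),&t>L.\end{cases}
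\]
For each fixed shock path, $Z^{w_{1:L}}$ is standard normal and independent of the $\eta_t$. The outcomes along that path are therefore i.i.d.\ standard normal, which gives the required observed law. Moreover,
\[
\sqrt T(\widehat\beta-\E_T\widehat\beta)=\sqrt{n/T}\,\Big(Z^{W_{1:L}}-2^{-L}\sum_\omega Z^\omega\Big).
\]
The pair $(Z^{W_{1:L}},\xi)$ has the law of $(Z,\xi)$. The average differs from $\E[Z\mid\xi]$ by at most $2^{-L/2}$ in $L^2$. The display thus converges in law to $Z-\E[Z\mid\xi]$, and the probability that it exceeds $c$ has lower limit at least $(1-\epsilon)\alpha^\star(c)$. Let $\epsilon=\epsilon_T\to0$ slowly enough. Part (i) supplies the matching upper limit.

(iii) For $y\in(0,\delta)$, pool mass at $y$, with density equal to the displayed integrand, with $c/(\delta-c)$ times as much mass at $y-\delta$. Reveal $Z$ on all remaining mass. These masses are available under the normal law, and each pool has mean $y-c$. Lemma~\ref{lem:transport} gives the lower bound.

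The upper bound follows by taking expectations at $(Z,M^\star)$ in
\[
\1\{z-q\ge c\}\le\1\{z>\lambda\}+\frac{(\lambda-c-z)_+}c+\1\{q\le\lambda-c\}\frac{z-q}c .
\]
To verify this inequality, note that if $q>\lambda-c$, then $z-q\ge c$ forces $z>\lambda$. Otherwise the last two terms sum to at least $(z-q)_+/c$. Taking $\lambda=c/2$ in the upper bound, and $\delta=c+1$ with $y\in(\delta/2,\delta/2+1)$ in the lower bound, gives $\log\alpha^\star(c)\sim-c^2/8$.
\end{proof}

\end{document}
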